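\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Pk}{\mathbb P_k}
\newcommand{\loc}{\mathrm{loc}}

\title{A Direct Proof of Asymptotic Normality for\\
Debiased Spatial Autoregression with Learned Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the weights matrix of a spatial autoregression is learned from the data,
the learning error can distort inference on the structural coefficients.
\citet{Lee2026} proves that a cross-fitted GMM estimator built on an
orthogonal score is nevertheless consistent, asymptotically linear, and
root-$n$ normal. This paper proves the full theorem from two identities. One
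decomposes the sample moment at the true parameter, and the other completes the
square in the GMM criterion. The proof uses a subset of the original
assumptions. It needs no uniform law of large numbers, global separation
condition, extremum-estimator consistency theorem, or mean-value expansion.
I also shorten the primitive verification of the cross-fitting conditions.
Under moment bounds that the original verification already imposes, one
Cauchy--Schwarz inequality controls the dependence between training and
evaluation. It replaces a coupling of the learner, a mixing inequality, and a
calibration of the guard region.

\medskip
\noindent\textbf{Keywords:} Spatial autoregression; learned weights; linear
GMM; orthogonal score; cross-fitting.

\medskip
\noindent\textbf{JEL Codes:} C13, C14, C21.
\end{abstract}

\section{Introduction}

A spatial autoregressive (SAR) model explains each outcome partly by a weighted
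average of other outcomes. The weights are rarely observed. Learning them from
the characteristics of each pair of units avoids an arbitrary decay rule, but
it puts estimation error into both the spatial lag and the instruments.

\citet{Lee2026} handles this error by orthogonalizing the SAR moments and by
training the nuisance functions far from the units at which the score is
evaluated. The main result, Theorem 1 of that paper, says that the resulting
GMM estimator behaves to first order as if the nuisance functions were known.
Its proof first compares the feasible and oracle moments at the true parameter.
It then extends the comparison uniformly over the parameter space, proves
uniform convergence of the criterion, deduces consistency from global
separation, and expands the first-order condition. A separate argument verifies
the theorem's condition on leakage between the training and evaluation samples.
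That argument refits the learner on localized data, applies Davydov's mixing
inequality, and balances two logarithmic radii.

This paper makes two simplifications. First, I prove the theorem without any of
the steps that follow the comparison at the true parameter. The sample moment
is affine in the parameter, so the criterion has an explicit minimizer over the
whole Euclidean space. That minimizer converges to an interior point of the
parameter space and hence equals the estimator with probability tending to one.
Consistency, linearity, and normality are then read from one formula. The
proof, including the comparison at the true parameter, takes about a page and
invokes no result of \citet{Lee2026}.

Second, I remove the separate leakage argument. Leakage is the mean of a
product of two factors: a centered sample average and a nuisance error. Both
are small in mean square, so their product is small in mean, however they
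depend on each other. The resulting bound is negligible under a rate condition
that the theorem already contains.

Section \ref{sec:framework} sets out the model and the score. Section
\ref{sec:asymptotics} states the assumptions and results, and Section
\ref{sec:conclusion} concludes. The Appendix contains both proofs.

\subsection{Related Literature}

The model, estimator, assumptions, and statement of Theorem \ref{thm:main} are
due to \citet{Lee2026}, whose proof is the only earlier one I know. The tools
used here are standard and come from two lines of work. The contribution is to
show how much of the original argument they replace.

\paragraph{Linear moments and orthogonal scores.}
The closed form of linear GMM is classical; see \citet{Hansen1982} and
\citet{NeweyMcFadden1994}. In debiased machine learning,
\citet[Theorem 3.1]{CCDDHNR2018} and \citet{ChenSyrgkanisAustern2022} treat
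exactly identified linear scores with independent data. \citet{Lee2026} also
notes that the score is affine, and uses this to prove uniform convergence. I
use it to solve for the estimator. The split of the plug-in error into a mean
derivative, a centered derivative, and a remainder is the one in
\citet[Lemma 3.1]{Lee2026}, and \citet{Ciganovic2026} use a similar split for
time series. I prove the required bound in full but claim no novelty for it.

\paragraph{Sample splitting under dependence.}
Several papers question the need to separate training from evaluation.
\citet{CaoLeung2025} dispense with cross-fitting for spatial and network data
when the learner is stable under resampling of neighborhoods.
\citet{ChenChiang2026} dispense with it under multiway clustering.
\citet{Balkus2026} argue for random splits that ignore correlation, and
\citet{Ciganovic2026} avoid buffers under a restriction on the conditional
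plug-in bias. Corollary \ref{cor:guard} has a similar message, but its source
is the finite dimension of the sieve. It is a linear case of the stochastic
equicontinuity approach \citep{Andrews1994}, with a bound of the kind familiar
from series estimation \citep{Newey1997}.

\section{Theoretical Framework}\label{sec:framework}

This section recalls the parts of the construction in \citet{Lee2026} that the
theorem involves.

\paragraph{Notation.}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm
of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$ do not
depend on the unit, the fold, or $n$. A label with the prefix L, such as
Assumption L3.5, refers to the numbering of \citet{Lee2026}.

\subsection{SAR Model with Learned Weights}

For units $i=1,\ldots,n$,
\[
Y_i=\rho_0\{W_n(g_0)Y\}_i+X_i'\beta_0+h_0(C_{i0})+\xi_i,
\qquad
Z_i=m_0(V_i)+U_i .
\]
The target is $\theta_0=(\rho_0,\beta_0')'\in\mathbb R^{d_\theta}$. On a
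predetermined support, the entries of the row-normalized matrix $W_n(g)$ are
proportional to $\exp\{g(R_{ij})\}$, where the pair characteristics $R_{ij}$
depend on $Z_i$ and $Z_j$. The control index $C_i(m)$ is a known function of
$Z_i-m(V_i)$ and of weighted sums of the other units' residuals, and
$C_{i0}=C_i(m_0)$. The predetermined information for unit $i$ is
$\mathcal P_i$.

\begin{assumption}[Conditional means]\label{ass:model}
$E[U_i\mid V_i]=0$ and $E[\xi_i\mid C_{i0},\mathcal P_i]=0$.
\end{assumption}

\subsection{Moments and the Orthogonal Score}

Let $B_m,B_\ell,B_h,B_g$ be known vectors of functions, and put
$\ell_0(c)=E[B_g(\mathcal P_i)\mid C_{i0}=c]$. For $\eta=(m,g,h,\ell)$, write
\[
\xi_i(\theta,\eta)=Y_i-\rho\{W_n(g)Y\}_i-X_i'\beta-h(C_i(m)),
\qquad
\widetilde B_{g,i}(\eta)=B_g(\mathcal P_i)-\ell(C_i(m)).
\]
Given instruments $H_i(g)\in\mathbb R^q$, with $q\ge d_\theta$ fixed, the
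target and nuisance moments are
\[
\phi_i(\theta,\eta)=H_i(g)\,\xi_i(\theta,\eta),
\qquad
s_i(\theta,\eta)=
\begin{pmatrix}
\operatorname{vec}[B_m(V_i)\{Z_i-m(V_i)\}']\\
\operatorname{vec}[B_\ell(C_i(m))\widetilde B_{g,i}(\eta)']\\
B_h(C_i(m))\,\xi_i(\theta,\eta)\\
\widetilde B_{g,i}(\eta)\,\xi_i(\theta,\eta)
\end{pmatrix}.
\]
With $\zeta=(\eta,\Gamma)$, the orthogonal score is
\[
\psi_i(\theta,\zeta)=\phi_i(\theta,\eta)-\Gamma s_i(\theta,\eta).
\]
The true nuisance value is $\zeta_0=(\eta_0,\Gamma_0)$, where $\Gamma_0$ is the
nonrandom operator in Assumption \ref{ass:riesz} below. The oracle score is
$\psi_i^0=\psi_i(\theta_0,\zeta_0)$. The localized score $\psi_i^{\loc}$,
written $\psi_{i,b_n}$ by Lee, is given by the same formulas with the spatial
operators truncated to a neighborhood of unit $i$.

\subsection{Cross-Fitted Sample Moment}

The units are divided into a fixed number $K$ of blocks $\mathcal I_k$, with
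$|\mathcal I_k|/n\to\pi_k>0$. Write
$\Pk a_i=|\mathcal I_k|^{-1}\sum_{i\in\mathcal I_k}a_i$. Each block has a
nuisance estimate $\widehat\zeta^{(-k)}$, with error
$\Delta_k=\widehat\zeta^{(-k)}-\zeta_0$. In Lee's design, a guard region
separates the data used for $\widehat\zeta^{(-k)}$ from the data entering the
scores of block $k$. The sample moment is
\[
\overline\psi_n(\theta)=\sum_{k=1}^K\frac{|\mathcal I_k|}{n}\,
\Pk\psi_i^{\loc}(\theta,\widehat\zeta^{(-k)}).
\]
The parameter enters either score only through the structural residual, which
is affine in $\theta$ and is multiplied by factors free of $\theta$. Hence
\begin{equation}\label{eq:affine}
\overline\psi_n(\theta)=\overline\psi_n(\theta_0)+\widehat J(\theta-\theta_0),
\qquad
\widehat J=\sum_{k=1}^K\frac{|\mathcal I_k|}{n}\,
\Pk\partial_\theta\psi_i^{\loc}(\theta_0,\widehat\zeta^{(-k)}),
\end{equation}
exactly, for every $\theta\in\mathbb R^{d_\theta}$.

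\section{Asymptotics}\label{sec:asymptotics}

I first list the hypotheses of Lee's theorem that the proof uses. I then state
the theorem and give a primitive condition for its cross-fitting hypothesis.

\subsection{High-Level Conditions}

The size of a nuisance direction $\delta\zeta=(\delta\eta,\delta\Gamma)$ is
measured by Lee's nonrandom distance from $\zeta_0+\delta\zeta$ to $\zeta_0$,
\[
d(\delta\zeta)=d_\eta(\delta\eta)+\|\delta\Gamma\|.
\]
Here $d_\eta$ adds a distance for $g$ to the root-mean-square errors in $m$,
$h(C_i(m))$, $\ell(C_i(m))$, $W_n(g)Y$, and $H_i(g)$. Let $G_i$ and
$G_i^{\loc}$ be the derivatives of $\psi_i$ and $\psi_i^{\loc}$ in $\zeta$ at
$(\theta_0,\zeta_0)$. As throughout \citet{Lee2026}, derivatives are linear in
the direction and commute with expectations, and the moments at the truth are
integrable.

The cross-fitting conditions are expressed in the sieve coordinates of Section
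L3.4. With probability tending to one, $\Delta_k$ lies in a nonrandom space of
dimension $J_{\zeta,n}$, with linear coordinates $v(\cdot)$. On that space
$G_i^{\loc}[\delta\zeta]=D_i\,v(\delta\zeta)$ for a random
$q\times J_{\zeta,n}$ matrix $D_i$. With $r_n$ the nuisance rate below, let
$u_k$ be the normalized error, equal to $v(\Delta_k)/r_n$ on this event, and
set
\[
\overline D_k=\Pk(D_i-E[D_i]),
\qquad
\chi_n=\max_k\|E[\overline D_ku_k]\|.
\]

\begin{assumption}[Oracle limits and GMM regularity]\label{ass:oracle}
\leavevmode
\begin{itemize}
\item[(a)] $\theta_0$ is an interior point of the compact set $\Theta$.
\item[(b)] $n^{-1/2}\sum_i\psi_i^0\xrightarrow{d}N(0,\Omega_0)$, with
$\Omega_0$ positive definite.
\item[(c)] The average $n^{-1}\sum_i\partial_\theta\psi_i(\theta_0,\zeta_0)$
differs from its mean by $o_p(1)$, and its mean converges to a matrix $J_0$ of
full column rank.
\item[(d)] $\widehat{\mathcal M}\xrightarrow{p}\mathcal M_0$, with
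$\mathcal M_0$ symmetric and positive definite.
\end{itemize}
\end{assumption}

Both limit laws concern the single point $\theta_0$.

\begin{assumption}[Nuisance rates and smoothness]\label{ass:rates}
For every $k$:
\begin{itemize}
\item[(a)] $d(\Delta_k)=O_p(r_n)$, where $r_n\to0$ and
$r_n\sqrt{J_{\zeta,n}}\to0$.
\item[(b)] For $i\in\mathcal I_k$, the remainder
$e_{i,k}=\psi_i^{\loc}(\theta_0,\widehat\zeta^{(-k)})
-\psi_i^{\loc}(\theta_0,\zeta_0)-G_i^{\loc}[\Delta_k]$ obeys
\[
E\|e_{i,k}\|^2\le C\sum_{(a,b)}E[d_{a,k}^2d_{b,k}^2].
\]
The sum runs over a fixed finite set of pairs of nuisance errors. Each error
satisfies $E[d_{a,k}^4]\le Cr_{a,n}^4$, and each pair satisfies
$\sqrt n\,r_{a,n}r_{b,n}\to0$.
\item[(c)] $\Pk\{\partial_\theta\psi_i^{\loc}(\theta_0,\widehat\zeta^{(-k)})
-\partial_\theta\psi_i(\theta_0,\zeta_0)\}=o_p(1)$.
\end{itemize}
\end{assumption}

Lee's common-rate condition is the case of (b) with one pair, both errors equal
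to $d(\Delta_k)$, and $\sqrt n\,r_n^2\to0$. The general case writes out the
product-rate alternative that Assumption L3.9 allows.

\begin{assumption}[Riesz approximation and localization]\label{ass:riesz}
For all $i$, $k$, and directions $\delta\zeta$,\footnote{Lee states the two
derivative bounds as suprema of ratios over directions of positive size. They
extend to a direction of size zero: add a constant $t$ to its $h$ component,
which gives it size $|t|$, and let $t\to0$.}
\begin{gather*}
\bigl\|\Pk\{D_\eta E[\phi_i(\theta_0,\eta_0)]
-\Gamma_0D_\eta E[s_i(\theta_0,\eta_0)]\}[\delta\eta]\bigr\|
\le\delta_{R,n}\,d_\eta(\delta\eta),\\
\|\psi_i^{\loc}(\theta_0,\zeta_0)-\psi_i^0\|_{L^2}\le\delta_n^{\loc},
\qquad
\|(G_i^{\loc}-G_i)[\delta\zeta]\|_{L^2}\le\delta_n^{\loc}\,d(\delta\zeta),
\end{gather*}
where $\sqrt n\,r_n\delta_{R,n}\to0$ and $\sqrt n\,\delta_n^{\loc}\to0$.
\end{assumption}

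The first bound says that $\Gamma_0$ nearly cancels the mean effect of
perturbing $\eta$. The other two limit the cost of truncation, and are needed
only at $\zeta_0$.

\begin{assumption}[Short memory and leakage]\label{ass:leak}
For every $k$,
\[
\|\overline D_ku_k-E[\overline D_ku_k]\|
=O_p\Bigl(\sqrt{J_{\zeta,n}/|\mathcal I_k|}\Bigr),
\qquad\text{and}\qquad
\sqrt n\,r_n\chi_n\to0 .
\]
\end{assumption}

Table \ref{tab:map} locates each condition among the hypotheses of the original
theorem. Assumptions L2.3, L2.4, L3.2, and L3.7 are not invoked, and neither is
uniformity in $\theta$ in Assumption L3.3. Instrument validity (L2.3) remains
the reason that the central limit theorem is centered at zero.

\begin{table}[ht]
\centering
\caption{Origin of the conditions}\label{tab:map}
\begin{tabular}{ll}
\toprule
This paper & \citet{Lee2026}\\
\midrule
Assumption \ref{ass:model} & Section L2.2 and Assumption L2.1\\
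Assumption \ref{ass:oracle} & Assumptions L3.1, L3.3, L3.6, L3.17\\
Assumption \ref{ass:rates} & Assumptions L3.9, L3.10, L3.12\\
Assumption \ref{ass:riesz} & Assumptions L3.5, L3.8, L3.12\\
Assumption \ref{ass:leak} and block sizes & Assumptions L3.11, L3.12\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limit Distribution of the GMM Estimator}

Let $\widehat\theta$ minimize
$\widehat Q(\theta)=\overline\psi_n(\theta)'\widehat{\mathcal M}\,
\overline\psi_n(\theta)$ over $\Theta$, and put
$B_0=(J_0'\mathcal M_0J_0)^{-1}J_0'\mathcal M_0$.

\begin{theorem}[Oracle expansion and normal limit; \citealp{Lee2026}]
\label{thm:main}
Under Assumptions \ref{ass:model} and \ref{ass:oracle}--\ref{ass:leak},
$\widehat\theta\xrightarrow{p}\theta_0$ and
\[
\sqrt n(\widehat\theta-\theta_0)
=-B_0\frac1{\sqrt n}\sum_{i=1}^n\psi_i^0+o_p(1)
\xrightarrow{d}N(0,V_0),
\qquad V_0=B_0\Omega_0B_0'.
\]
If $\mathcal M_0=\Omega_0^{-1}$, then $V_0=(J_0'\Omega_0^{-1}J_0)^{-1}$.
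\end{theorem}

\noindent\textbf{Proof.} Given in Appendix \ref{app:main}.

\medskip
These are all the conclusions of the original theorem. The model may be
overidentified, the weighting matrix may be estimated, and $\Theta$ need not be
convex. Global separation plays no role because a quadratic with a positive
definite Hessian has only one minimum.

\subsection{Primitive Verification without a Guard Region}

\citet{Lee2026} verifies the two halves of Assumption \ref{ass:leak} by
different methods. One variance bound gives both.

\begin{corollary}[Leakage under a variance bound]\label{cor:guard}
Let Assumptions \ref{ass:model} and \ref{ass:oracle}--\ref{ass:riesz} hold.
Suppose that, for every $k$ and every entry $(j,l)$,
\begin{equation}\label{eq:var}
E\|u_k\|^2\le C,
\qquad
\operatorname{Var}\Bigl(\sum_{i\in\mathcal I_k}D_{i,jl}\Bigr)
\le C|\mathcal I_k|.
\end{equation}
Then $\chi_n=O(\sqrt{J_{\zeta,n}/n})$, Assumption \ref{ass:leak} holds, and so
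do the conclusions of Theorem \ref{thm:main}. This is true whichever
observations are used to compute $\widehat\zeta^{(-k)}$.
\end{corollary}

\noindent\textbf{Proof.} Given in Appendix \ref{app:guard}.

\medskip
To obtain short memory, Proposition L3.6 assumes that $E\|u_k\|^4\le C$ and
that the sums in \eqref{eq:var} have fourth central moments at most
$C|\mathcal I_k|^2$. By Jensen's inequality these bounds imply \eqref{eq:var}.
Thus, wherever that proposition is used, as it is in Lee's primitive benchmark
(Corollary L3.2), leakage is already negligible. The learner-coupling condition
(Assumption L3.16), the mixing bound (Proposition L3.7), and the choice of
logarithmic radii (Corollary L3.1) can then be omitted.

The corollary concerns leakage and short memory only. Assumption
\ref{ass:rates} must still hold for the learner that is actually used, and
sample splitting may help in checking it.

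\section{Conclusion}\label{sec:conclusion}

The debiased SAR estimator of \citet{Lee2026} is, with probability tending to
one, an explicit function of the weighting matrix and of the intercept and
slope of its sample moment. Its limit theory therefore requires convergence at
one parameter value only. When the score derivative satisfies the usual
variance bound, the sieve rate condition also controls the dependence between
training and evaluation. Whether a guard region improves finite-sample
performance is a separate question that these results leave open.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\noindent\textbf{Proof idea.}
Identity \eqref{eq:split} shows that the intercept in \eqref{eq:affine} is the
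oracle average up to $o_p(n^{-1/2})$. Identity \eqref{eq:square} expresses the
estimator in terms of that intercept.

\paragraph{The intercept.}
Condition on $V_i$ in the first block of $s_i(\theta_0,\eta_0)$, on $C_{i0}$ in
the second, and on $(C_{i0},\mathcal P_i)$ in the last two. Assumption
\ref{ass:model} and the definition of $\ell_0$ give
$E[s_i(\theta_0,\eta_0)]=0$. The last term of
\[
G_i[\delta\zeta]=(D_\eta\phi_i-\Gamma_0D_\eta s_i)[\delta\eta]
-\delta\Gamma\,s_i(\theta_0,\eta_0)
\]
therefore has mean zero. By Assumption \ref{ass:riesz}, the nonrandom linear
map $L_k=\Pk E[G_i^{\loc}]$ then satisfies
$\|L_k[\delta\zeta]\|\le(\delta_{R,n}+\delta_n^{\loc})\,d(\delta\zeta)$. This
holds in every direction, and so also in the random direction $\Delta_k$.

With probability tending to one, $\Delta_k$ lies in the sieve space, and then
$\Pk G_i^{\loc}[\Delta_k]=L_k[\Delta_k]+r_n\overline D_ku_k$. By the definition
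of $e_{i,k}$,
\begin{equation}\label{eq:split}
\Pk\{\psi_i^{\loc}(\theta_0,\widehat\zeta^{(-k)})-\psi_i^0\}
=\Pk\{\psi_i^{\loc}(\theta_0,\zeta_0)-\psi_i^0+e_{i,k}\}
+L_k[\Delta_k]+r_n\overline D_ku_k .
\end{equation}
Assumption \ref{ass:rates}(b) and Cauchy--Schwarz give
$E\|e_{i,k}\|^2\le C\sum_{(a,b)}r_{a,n}^2r_{b,n}^2$, so the first term on the
right has $L^2$ norm at most $\delta_n^{\loc}+C\sum_{(a,b)}r_{a,n}r_{b,n}$. The
second term is $O_p(r_n\delta_{R,n}+r_n\delta_n^{\loc})$ by the bound on $L_k$.
The third is $O_p(r_n\chi_n+r_n\sqrt{J_{\zeta,n}/n})$ by Assumption
\ref{ass:leak}. Each of these rates is $o(n^{-1/2})$ under Assumptions
\ref{ass:rates}--\ref{ass:leak}. Summing over the $K$ blocks with weights
$|\mathcal I_k|/n$ yields
\begin{equation}\label{eq:intercept}
\sqrt n\,\overline\psi_n(\theta_0)
=\frac1{\sqrt n}\sum_{i=1}^n\psi_i^0+o_p(1),
\end{equation}
which is $O_p(1)$ by Assumption \ref{ass:oracle}(b).

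\paragraph{The minimizer.}
Replace $\widehat{\mathcal M}$ by its symmetric part, which changes neither
$\widehat Q$ nor the limit $\mathcal M_0$. Assumptions \ref{ass:oracle}(c) and
\ref{ass:rates}(c) give $\widehat J\xrightarrow{p}J_0$. Hence
$\widehat A=\widehat J'\widehat{\mathcal M}\widehat J$ is positive definite
with probability tending to one, and
$\widehat B=\widehat A^{-1}\widehat J'\widehat{\mathcal M}\xrightarrow{p}B_0$.
Put $\theta^*=\theta_0-\widehat B\,\overline\psi_n(\theta_0)$. By
\eqref{eq:affine},
$\widehat J'\widehat{\mathcal M}\,\overline\psi_n(\theta^*)=0$, and therefore
\begin{equation}\label{eq:square}
\widehat Q(\theta)=\widehat Q(\theta^*)
+(\theta-\theta^*)'\widehat A(\theta-\theta^*)
\qquad\text{for all }\theta\in\mathbb R^{d_\theta}.
\end{equation}
By \eqref{eq:intercept}, $\theta^*$ converges in probability to $\theta_0$,
which is interior to $\Theta$. So, with probability tending to one,
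$\theta^*\in\Theta$, and \eqref{eq:square} forces $\widehat\theta=\theta^*$.
Thus $\widehat\theta$ is consistent, and on this event
\[
\sqrt n(\widehat\theta-\theta_0)
=-\widehat B\sqrt n\,\overline\psi_n(\theta_0)
=-B_0\frac1{\sqrt n}\sum_{i=1}^n\psi_i^0+o_p(1).
\]
Assumption \ref{ass:oracle}(b) and Slutsky's theorem give the normal limit. If
$\mathcal M_0=\Omega_0^{-1}$ and $A=J_0'\Omega_0^{-1}J_0$, then
$V_0=A^{-1}AA^{-1}=A^{-1}$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:guard}}\label{app:guard}

\noindent\textbf{Proof idea.}
Bound the two factors of $\overline D_ku_k$ separately, so that their joint
distribution never enters.

\medskip
By \eqref{eq:var}, each of the $qJ_{\zeta,n}$ entries of $\overline D_k$ has
second moment at most $C/|\mathcal I_k|$. Since $q$ is fixed, Cauchy--Schwarz
gives
\[
E\|\overline D_ku_k\|
\le\bigl(E\|\overline D_k\|_F^2\bigr)^{1/2}\bigl(E\|u_k\|^2\bigr)^{1/2}
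\le C\sqrt{J_{\zeta,n}/|\mathcal I_k|}.
\]
This bounds $\|E[\overline D_ku_k]\|$ and, by Markov's inequality, gives the
first half of Assumption \ref{ass:leak}. It also gives
$\sqrt n\,r_n\chi_n=O(r_n\sqrt{J_{\zeta,n}})$, which tends to zero by
Assumption \ref{ass:rates}(a). Theorem \ref{thm:main} now applies.
\hfill$\square$

\end{document}
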